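# Counterfactual Prediction Under Selective Confounding Without a Valid Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under *selective confounding*, a confounder is recorded only for cases denied the desired treatment, while the outcome of that treatment is seen only for the others. We show that the counterfactual outcome can be identified from locations that serve different populations and affect the outcome directly, so that location is not a valid instrument. Besides ignorability given the confounder and positivity, we assume three things. Policies are continuously ordered by one unobserved leniency. A location affects the outcome only through its leniency and an additive offset. Across infinitely many locations, case mix and leniency vary freely over some small neighborhood. With no functional form imposed, the counterfactual distribution is then identified outside two explicit families of models, and identification can fail inside each. We also give two predictors for finitely valued confounders. For binary outcomes, under smoothness and nondegeneracy conditions, $L$ locations with $n$ cases each give mean square error $O(1/n+L^{-2/3})$. For logistic policies and purely additive location effects, under moment and design conditions, sixteen cases per location suffice, and the minimax mean square error for the confounding bias is of order $N^{-1/3}$ with $N$ such blocks of cases.

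## 1 Introduction

A child welfare agency considering a removal needs to know what would happen if the child stayed at home. Hospitals deciding on intensive care and police deciding on arrest face the same question. Historical records answer it only for cases that were left alone, and those cases were chosen for reasons that also affect the outcome.

Kiani, Barton, Sushinsky, Heimbach and Luo [1] drew attention to a special feature of these records. The sensitive facts behind a decision are documented when a child is removed, but not when the child stays. They named this *selective confounding* and proposed to overcome it using differences between decision-makers and the reversal of some removals. They also rejected the usual way of exploiting such differences. A policy need not be a valid instrument, because lenient states run other programs that make staying at home safer. Their data further suggest that states see different populations.

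Their error bounds contain the error of an imputed label, which need not vanish with more data (Section 4.1). This leaves the central question open: is the counterfactual outcome identified at all when location is not an instrument?

We answer this question for policies ordered by leniency. The policy may be any monotone function of leniency, and the outcome distribution may change with leniency in any continuous way. Every location may also shift its outcomes by an unknown constant. Our main requirement is that case mix vary freely among locations of similar leniency, so it is the *failure* of random assignment that supplies the information. Our results are as follows.

- **Identification (Theorem 1).** The counterfactual distribution is identified unless the model is *flat* or *conic*, in a sense defined below. The confounder may take values in any measurable space. If locations are known to affect the outcome only through offsets, there is no exception.
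- **Prediction (Theorem 2).** Take a binary outcome, a finitely valued confounder and a smooth nondegenerate model. With enough locations, a location's risk is learned at the same rate as if all its counterfactual outcomes were observed.
- **Small caseloads (Theorem 3).** In the logistic fixed-effects model with a finitely valued confounder, bounded eighth moments and sufficiently varied locations, we find the exact minimax rate for the confounding bias.

Section 5 shows that the two exceptions are real, and that identification can fail without the ordering or without either kind of variation.

## 2 Setup

**Selective Confounding:** As in [1], $X$ is always observed, and the confounder $Z$ is observed only when the treatment $T$ differs from the desired treatment $a_1$. We call cases with $T=a_1$ *in-home* and the others *removed*. We fix a value $x$ of $X$ and suppress it, so every object below may depend on $x$. The target at location $l$ is
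$$\nu_l=\mathbb E(Y_{a_1}\mid X=x,\ \text{location } l),$$
assumed finite. Averaging over the observed distribution of locations gives the predictor $\nu(x)$ of [1].

**Dual-Treatment Samples:** A removal is either upheld ($T=a_2$) or reversed ($T=a_3$). We assume no relation between $Y_{a_3}$ and $Y_{a_1}$, so a short stay may have any effect.

**Data:** At each location we use two observable measures,
$$Q_l(dz)=\mathbb P_l(Z\in dz,\ T\ne a_1),\qquad R_l(dy)=\mathbb P_l(Y\in dy,\ T=a_1).$$
We call $Q_l$ the *removal profile*. No record contains both $Z$ and $Y_{a_1}$.

**Assumptions:** Location $l$ has three unobserved features: a *case mix* $P_l$ (the law of $Z$), a *leniency* $\alpha_l$ in a compact interval, and an *offset* $\delta_l\in\mathbb R$. All case mixes have the same null sets. A *structure* consists of these features and of unknown $\pi_\alpha$ and $K_\alpha$ satisfying the following.

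- *Consistency and ignorability:* $Y=Y_{a_1}$ when $T=a_1$, and $Y_{a_1}\perp T\mid Z$ at every location.
- *Ordered policies:* $\mathbb P_l(T\neq a_1\mid Z=z)=\pi_{\alpha_l}(z)$, where $\pi_\alpha(z)$ is continuous and strictly decreasing in $\alpha$ for each $z$.
- *Positivity:* $\epsilon\le\pi_\alpha(z)\le1-\epsilon$ for some $\epsilon>0$.
- *Direct effects:* Given $Z=z$, the variable $Y_{a_1}-\delta_l$ has law $K_{\alpha_l}(z)$, where $K_\alpha(z)$ is weakly continuous in $\alpha$ for each $z$.

Thus location may be dependent on $Z$, and it may affect the outcome differently for different values of $Z$.

**Miscellaneous notation:** Write $\langle f,Q\rangle=\int f\,dQ$ and $|Q|=\langle 1,Q\rangle$. Let $S_d$ translate a measure on $\mathbb R$ by $d$. Put
$$h_\alpha=1/\pi_\alpha,\qquad g_\alpha=h_\alpha-1,\qquad M_\alpha(z)=g_\alpha(z)K_\alpha(z).$$
Here $g_\alpha(z)$ is the odds of staying home, and $M_\alpha(z)$ is a measure of that mass. Since $P_l=h_{\alpha_l}Q_l$, the data satisfy
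$$\langle h_{\alpha_l},Q_l\rangle=1,\qquad R_l=S_{\delta_l}\langle M_{\alpha_l},Q_l\rangle. \tag{1}$$

## 3 Related Work

Work on selective labels compares decision-makers through contraction [2], extrapolation to a fully lenient judge [3], homogeneity conditions and bounds [4], or sharp bounds on policy effects [5]. These approaches treat the decision-maker as a valid instrument. So do Han and Xu [6], who link variables seen in opposite treatment arms through a common kernel. We drop both random assignment and exclusion. In exchange we use the recorded confounder and an ordering of policies, which [4] and [5] do not need.

With runtime confounding [7], all confounders are available in training. Yang, Wang and Ding [8] allow confounders to be missing not at random, but require complete records in each arm. Here the in-home arm has none. D'Haultfœuille [9] uses a variable that shifts the missing quantity without entering the selection rule, whereas a location does both. Linking unpaired variables through differences between groups goes back to ecological regression [10], and Schur et al. [11] study a linear version with valid instruments. In our problem, even the composition of the group whose outcomes are seen is unknown.

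The closest result on invalid instruments is that of Liu et al. [12], who also let independence and exclusion fail together. They use outcomes from both arms, a homogeneous treatment effect, a log-linear selection odds ratio and heteroscedastic errors. Kim and Lee [13] avoid exclusion by using a linear outcome equation and nonlinear selection. Theorem 1 needs none of these restrictions.

Our argument adapts the classical fact that a doubly ruled surface is a plane or a quadric [14]. Its last step parallels the role of conics in the rigidity of bipartite frameworks [15]. Identification outside an explicit family is in the spirit of Schennach and Hu [16]. Algorithm 2 borrows the jackknife idea of using other cases from the same group as instruments [17], and our lower bound uses a standard moment comparison for Gaussian mixtures [18].

## 4 Methodology

### 4.1 Standard Predictor (SP)

The standard predictor is $\omega(x)=\mathbb E(Y\mid X=x,T=a_1)$. The method of [1] gives each dual-treatment sample the label $\omega(X)$ and regresses that label on $(X,Z)$.

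If all regressions are replaced by their population values, this returns $\omega(X)$, and the doubly robust correction is zero. The last stage then gives
$$\mathbb E\big(\mathbb I_{a_1}Y+\mathbb I_{\ne a_1}\omega(X)\mid X\big)=\omega(X).$$
Removing the confounding bias therefore requires different information. We obtain it by keeping the locations separate.

### 4.2 Counterfactual Predictors

#### 4.2.1 Identification from Case Mix

To see the idea, let $Z$ be finite and $Y$ binary. By (1), the removal profiles of locations with leniency $\alpha$ lie on the hyperplane $\langle h_\alpha,Q\rangle=1$. On that hyperplane, the failure rate $\mathbb P(Y=1,T=a_1)$ is linear in $Q$.

The graph of the failure rate against $Q$ is therefore a ruled surface, and its rulings reveal the inverse propensity scores. A different explanation of the data would have to rule the same surface a second time. The next two definitions say how much of the surface must be seen and when a second ruling might exist.

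**Definition 1.** A structure is *diverse* at an interior leniency $\alpha_0$ if there are $r\in(0,1)$ and a law $P_0$, with the same null sets as the $P_l$, such that every pair
$$\big((1+f)P_0,\ \alpha\big),\qquad \langle f,P_0\rangle=0,\quad \|f\|_\infty<r,\quad|\alpha-\alpha_0|<r,$$
is a limit of pairs $(P_l,\alpha_l)$. Case mixes converge in total variation.

The radius may be arbitrarily small, and no location needs to keep nearly all of its cases. For finite $Z$, diversity says that the closure of the set of removal profiles has an interior point of leniency $\alpha_0$.

**Definition 2.** A structure is *exceptional* at $\alpha_0$ if, for some continuous $d(\alpha)$, one of the following holds for all $\alpha$ near $\alpha_0$ and all $z$ outside a null set.

- *Flat:* $S_{d(\alpha)}M_\alpha(z)=g_\alpha(z)\,C+D(z)$, where $C$ has mass one.
- *Conic:* $S_{d(\alpha)}M_\alpha(z)=D_0(z)+x_1(\alpha)D_1(z)+x_2(\alpha)D_2(z)$, where $D_1,D_2$ are linearly independent modulo null sets and $(x_1(\alpha),x_2(\alpha))$ lies on a nondegenerate conic.

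Here $C$, $D(z)$ and $D_i(z)$ are finite signed measures that do not depend on $\alpha$.

**Theorem 1.** *Let two structures give the same observed data at every location, and let the first be diverse at $\alpha_0$. Consider any location whose leniency in the first structure is $\alpha_0$.*

*(a) If the first structure is not exceptional at $\alpha_0$, both give the same joint law of $(Z,T,Y_{a_1})$ at that location.*

*(b) If in both structures $K_\alpha$ does not depend on $\alpha$, both give the same law of $Y_{a_1}$ at that location, without exception.*

*In either case $\nu_l$ is identified.*

The conclusion is global. The second structure need not be close to the first, and it may group and rank the locations differently.

Dual-treatment samples connect to this result in two ways. First, part (a) identifies their correct label $\mathbb E_l(Y_{a_1}\mid Z)$. Under the ignorability condition that [1] places on $Y_{a_3}$, it thus identifies the effect of a short stay.

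Second, reversals let us move the ordering from the initial decisions to the final ones. Suppose that $\mathbb P_l(T=a_2\mid Z=z)=f_{\alpha_l}(z)$ for an ordered family $f_\alpha$. The function $\rho_l(z)=\mathbb P_l(T=a_2\mid T\ne a_1,Z=z)$ is observed, and among locations sharing it the initial policies $f_\alpha/\rho$ are ordered. Theorem 1 then applies to each such group that meets its other conditions, even if initial policies are unordered across groups.

#### 4.2.2 Ruled-Surface Predictor

Let $Z\in\{1,\dots,k\}$ with $k\geq2$, let $Y$ be binary, and let there be no offsets. Write $\mu_\alpha(z)$ for the mean of $K_\alpha(z)$ and $m_\alpha=g_\alpha\mu_\alpha$. Let $U$ be a known open convex set with closure $\bar U\subset\{Q\in\mathbb R^k:Q>0,\ |Q|<1\}$.

For a constant $B$, let $\Theta$ be the set of pairs $\theta=(g,m)$ of $B$-Lipschitz maps $[0,1]\to\mathbb R^k$ such that:

- $1/B\le g\le B$ and $0\le m\le g$;
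- each coordinate of $g$ increases with slope at least $1/B$;
- for every $Q\in\bar U$, the equation $\langle1+g_\alpha,Q\rangle=1$ has a root $\alpha_\theta(Q)$.

The failure rate and the counterfactual risk are
$$A_\theta(Q)=\langle m_{\alpha_\theta(Q)},Q\rangle,\qquad \nu_\theta(Q)=A_\theta(Q)+\langle\mu_{\alpha_\theta(Q)},Q\rangle.$$

> **Algorithm 1: Ruled-surface regression**
>
> **Input:** $L$ locations with $n$ independent cases each.
>
> **Stage 1:** Compute each empirical failure rate $\hat A_l$, and each empirical removal profile $\hat Q_l$ projected onto $\bar U$.
>
> **Stage 2:** Let $\hat\theta$ minimize $\sum_l(\hat A_l-A_\theta(\hat Q_l))^2$ over a smallest $L^{-1/3}$-net of $\Theta$ in the supremum norm.
>
> **Prediction:** For a location with profile $Q$ and $n$ cases, report $\hat\nu(Q)=\nu_{\hat\theta}(\hat Q)$.

**Theorem 2.** *Let the $Q_l$ be independent draws from a density on $U$ that is bounded below. Let the true $\theta\in\Theta$ be continuously differentiable. Suppose that at every $\alpha\in\alpha_\theta(\bar U)$ the structure is not conic and $\dot m_\alpha$ is not a multiple of $\dot g_\alpha$. Then, for every compact $U_0\subset U$,*
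$$\mathbb E\int_{U_0}\big(\hat\nu(Q)-\nu_\theta(Q)\big)^2\,dQ\ \lesssim\ \frac1n+L^{-2/3}.$$
*The constant may depend on $\theta$, $\Theta$, $U_0$ and the density, but not on $n$ or $L$.*

The bound has no label-error term, and its exponents do not depend on $k$. When $L\ge n^{3/2}$ it is $O(1/n)$, the error of an oracle that averages $Y_{a_1}$ over all $n$ cases at the location. If $\mu_\alpha$ does not depend on $\alpha$, the derivative condition says only that risk varies with $Z$.

#### 4.2.3 Cumulant Predictor

The last result needs large caseloads, and its constant is not uniform in $\theta$. Both limitations disappear in the usual fixed-effects model. Keep $Z\in\{1,\dots,k\}$, let $Y$ be real, and assume
$$g_\alpha=e^{\alpha}g,\qquad g\in[1/B,B]^k,\qquad K_\alpha=K,\qquad \int y^8\,K(z)(dy)\le B, \tag{2}$$
where $B\ge2$. The score $g$, the laws $K(z)$, the leniencies and the offsets are all unknown.

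Let $q_l=Q_l/|Q_l|$, let $\mu(z)$ be the mean of $K(z)$, and let $\omega_l$ be the in-home mean. Then
$$\nu_l=\omega_l+|Q_l|\,b(q_l),\qquad b(q)=\langle\mu,q\rangle-\frac{\langle g\mu,q\rangle}{\langle g,q\rangle}.$$
Thus $b$ determines the confounding bias of the standard predictor.

The offsets absorb the in-home means, so we use higher cumulants. Let $\vartheta$ collect $g$ and the first four moments of each $K(z)$. It ranges over a compact set. Let $\kappa_j^\vartheta(q)$ be the $j$th cumulant of the mixture of the $K(z)$ with weights $gq/\langle g,q\rangle$.

For $j\le4$, the function $\langle g,q\rangle^4\kappa_j^\vartheta(q)$ is a homogeneous quartic in $q$. It therefore equals $\mathbb E\,H_j^\vartheta(Z_1,\dots,Z_4)$ for independent $Z_i\sim q$ and a bounded symmetric function $H_j^\vartheta$.

> **Algorithm 2: Cumulant matching**
>
> **Input:** $N$ disjoint blocks. Each has four in-home outcomes and twelve removed confounders $Z_1,\dots,Z_{12}$ from a single location.
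>
> **Stage 1:** In each block, compute Fisher's unbiased cumulant estimates $\hat\kappa_2,\hat\kappa_3,\hat\kappa_4$ from the four outcomes.
>
> **Stage 2:** For $j\in\{2,3,4\}$ and $\mathbf z\in\{1,\dots,k\}^8$, let $\hat\Psi_{j,\mathbf z}(\vartheta)$ be the average over blocks of
> $$\Big[\hat\kappa_j\prod_{i\le4}g(Z_i)-H_j^\vartheta(Z_1,\dots,Z_4)\Big]\,\mathbb I\{(Z_5,\dots,Z_{12})=\mathbf z\}.$$
> Choose $\hat\vartheta$ to minimize $\max_{j,\mathbf z}|\hat\Psi_{j,\mathbf z}(\vartheta)|$.
>
> **Return:** The function $\hat b$ determined by $\hat\vartheta$.

Cases are independent, and we condition on which of them were removed. Let $q^{(i)}$ be the value of $q_l$ for block $i$.

**Theorem 3.** *Assume (2).*

*(a) Suppose that for some $\lambda>0$, every polynomial $p$ of degree at most eight on the probability simplex satisfies $N^{-1}\sum_i p(q^{(i)})^2\ge\lambda\sup_q p(q)^2$. Then*
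$$\mathbb E\sup_q\big(\hat b(q)-b(q)\big)^2\le C(k,B,\lambda)\,N^{-1/3}.$$

*(b) Fix any finite collection of removal profiles and any allocation of $n$ cases among them. Every estimator of $b(q_l)$, and every estimator of $\nu_l$, has worst-case mean square error at least $c\,n^{-1/3}$ over (2). Here $c>0$ depends only on $Q_l$.*

Since $N$ blocks contain $16N$ cases, the rate in (a) is minimax. Every block may come from a different location. Finitely many locations are also enough. For binary $Z$, the design condition holds if nine locations with distinct $q_l$ each supply a fixed share of the blocks.

## 5 Examples

We use exact calculations in place of experiments.

### 5.1 Identified Designs

In either exceptional form, the measures $S_{d(\alpha)}M_\alpha(z)$ span a finite-dimensional space for fixed $z$. This forces $d(\alpha)$ to be constant in two common cases. For binary $Y$, the supports of these measures must have a finite union. For $K_\alpha=K$, distinct translates of $K(z)$ are linearly independent.

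For binary outcomes, flatness therefore means that $\mu_\alpha(z)=c+e(z)/g_\alpha(z)$ for a constant $c$ and a function $e$. The conic case means that $(g_\alpha,g_\alpha\mu_\alpha)$ traces a nondegenerate plane conic.

Now let $K_\alpha=K$, with $K(z)$ not almost everywhere constant. Flatness would force $g_\alpha(z)(S_dK(z)-C)$ to be constant in $\alpha$, which is impossible. Consider logistic policies $g_\alpha=e^\alpha g$, or proportional policies $\pi_\alpha=\pi/\alpha$, the form simulated in [1] apart from a cap. For both, $M_\alpha$ moves along a straight line and so is not conic. Under diversity these designs are identified, even against rivals with unknown policy shapes and arbitrary leniency-dependent effects.

### 5.2 Failure Cases

In the numerical examples, $Z$ and $Y$ are binary and there are no offsets. The data at a location then reduce to $Q$ and the failure rate.

**Flat structures.** Take $g_\alpha=(\alpha,\alpha)$ on $[1,3]$ and $g'_\beta=(\beta,2\beta)$ on $[\frac12,3]$. With $e=(\frac14,0)$, put $\mu_\alpha=\frac12+e/g_\alpha$ and $\mu'_\beta=\frac12+e/g'_\beta$. Let the first structure contain every case mix and leniency. Each of its profiles also arises in the second, with $\alpha/2<\beta<\alpha$. Both failure rates equal $\frac12(1-|Q|)+\frac14Q(1)$, yet
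$$\nu'-\nu=\tfrac14Q(1)(1/\beta-1/\alpha)>0.$$

**Conic structures.** For $\alpha$ near $1$ and $\beta$ near $-1$, take
$$g_\alpha=(3+\alpha,\ 2-1/\alpha),\qquad m_\alpha=\tfrac12g_\alpha+\tfrac14(\alpha,\ 1/\alpha),$$
$$g'_\beta=(3+\beta,\ 2-1/\beta),\qquad m'_\beta=\tfrac12g'_\beta-\tfrac14(\beta,\ 1/\beta).$$
Then
$$m_\alpha-m'_\beta=\Big(\frac12+\frac{\alpha+\beta}{4(\alpha-\beta)}\Big)(g_\alpha-g'_\beta).$$
A common profile satisfies $\langle g_\alpha-g'_\beta,Q\rangle=0$. Hence the failure rates agree on a full neighborhood of $Q=(\frac17,\frac17)$. At that profile, $\nu=207/336$ and $\nu'=202/336$.

**Random assignment.** Suppose every location has the same case mix $P$. Replace $K_\alpha(z)$, for all $z$, by $\langle M_\alpha,\pi_\alpha P\rangle/\langle g_\alpha,\pi_\alpha P\rangle$. The data are unchanged, and the new structure has no confounding. Such data can never refute the standard predictor at any location.

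**A single policy.** Keep only the locations with $\alpha=2$ in the flat example. They are equally consistent with $\mu_\alpha\equiv\mu_2$, which is not exceptional, and the second structure still fits them. So leniency must vary too.

**Unordered policies.** Let $\mu$ be free of $\alpha$ with $\mu(1)\ne\mu(2)$, and let the case mixes be bounded away from zero. For any $\mu'$ near $\mu$, the equations $|v|=1-|Q_l|$ and $\langle\mu',v\rangle=R_l(\{1\})$ have a positive solution $v$. Giving location $l$ the odds $v/Q_l$ reproduces its data and changes $\nu_l$ by $\langle\mu'-\mu,Q_l\rangle$. So the ordering cannot simply be dropped.

## 6 Summary

Selective confounding can be resolved without a valid instrument and without assumptions about short stays. Under the assumptions of Section 2, free variation in case mix and leniency identifies the counterfactual distribution outside the flat and conic families.

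The general theorem needs infinitely many locations, so it suits data on many counties or caseworkers better than data on a few states. Our error bounds cover only finitely valued confounders, and we make no claim about the computational cost of the two algorithms.

## A Appendix: Proof of Theorems

### A.1 Theorem 1

The following lemma will remove the offsets.

**Lemma 1.** *Let $V$ be a finite-dimensional space of finite signed measures on $\mathbb R$. There is a countable group $\Gamma\subset\mathbb R$ with this property: if two or three nonzero $v_j\in V$ satisfy $\sum_jS_{d_j}v_j=0$, then all differences $d_i-d_j$ lie in $\Gamma$.*

*Proof.* Let $\mathcal R$ be the ring of finitely supported signed measures under convolution. The Fourier transform of a nonzero $p\in\mathcal R$ has isolated zeros, so $p*v=0$ implies $v=0$.

From a basis of $V$, choose a maximal subset $\{e_i\}$ that is linearly independent over $\mathcal R$. Clearing denominators gives a nonzero $p\in\mathcal R$ and linear maps $a_i:V\to\mathcal R$ with $p*v=\sum_ia_i(v)*e_i$. All $a_i(v)$ are supported in one finite set. Let $\Gamma$ be the group it generates.

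The relation gives $\sum_jS_{d_j}a_i(v_j)=0$ for every $i$. If the $d_j$ are not all in one coset of $\Gamma$, some $d_j$ is alone in its coset, because there are at most three. Then $a_i(v_j)=0$ for all $i$, so $v_j=0$, a contradiction. ∎

Primes denote the second structure, and $\beta$ denotes its leniency. We call the set of pairs in Definition 1 the *patch*.

**Step 1: extending the data to the patch.** Take $(P,\alpha)$ in the patch, put $Q=\pi_\alpha P$, and choose locations converging to $(P,\alpha)$. Their profiles converge to $Q$ in total variation. Along a subsequence, their leniencies in the second structure converge to some $\beta$.

By (1), the measures $\langle M_{\alpha_l},Q_l\rangle$ and $\langle M'_{\beta_l},Q_l\rangle$ are translates of each other. By dominated convergence, both converge weakly to nonzero limits. Tightness makes the translations bounded, so a further subsequence gives
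$$\langle h'_\beta,Q\rangle=1,\qquad\langle M_\alpha,Q\rangle=S_d\langle M'_\beta,Q\rangle. \tag{3}$$
Strict monotonicity makes $\beta=\beta(P,\alpha)$ unique. The shift $d=d(P,\alpha)$ is unique because a nonzero finite measure has no period. The same subsequence argument shows that both are continuous on the patch.

**Step 2: a pointwise identity.** Put
$$u_z(\alpha,\beta)=g_\alpha(z)-g'_\beta(z),\qquad w(z)=\pi_\alpha(z)\,u_z(\alpha,\beta).$$
Then $\beta(P,\alpha)=\beta$ exactly when $\langle w,P\rangle=0$. For fixed $(\alpha,\beta)$, these $P$ form a convex *slice* of the patch. Suppose it is nonempty.

Along a segment in the slice, $\langle M_\alpha,Q\rangle$ and $\langle M'_\beta,Q\rangle$ stay in the span of their endpoint values. By Lemma 1, $d$ takes countably many values there. Being continuous, it equals a constant $d(\alpha,\beta)$ on the slice.

Fix a frequency $\xi$, and let $\psi(z)$ be the Fourier transform at $\xi$ of $M_\alpha(z)-S_{d(\alpha,\beta)}M'_\beta(z)$. By (3), the bounded function $\pi_\alpha\psi$ integrates to zero against every $P$ in the slice.

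We may perturb such a $P$ by $fP_0$, for any small bounded $f$ orthogonal to $1$ and $w$ in $L^2(P_0)$. Hence $\pi_\alpha\psi$ is a linear combination of $1$ and $w$. Integrating against $P$ removes the constant term. So, for some $c_\xi(\alpha,\beta)$,
$$\psi(z)=c_\xi(\alpha,\beta)\,u_z(\alpha,\beta)\quad\text{for almost every }z. \tag{4}$$

**Step 3: the policies agree.** Let $\beta_0=\beta(P_0,\alpha_0)$, and suppose that $g'_{\beta_0}=g_{\alpha_0}$ almost everywhere. Applying (4) at rational frequencies gives $M_{\alpha_0}=S_dM'_{\beta_0}$ almost everywhere.

At a location with $\alpha_l=\alpha_0$, the first equation in (1) forces $\beta_l=\beta_0$, and hence $P'_l=P_l$. The second forces $\delta'_l=\delta_l+d$. The split between $a_2$ and $a_3$ given $Z$ and removal is observed. So the joint laws of $(Z,T,Y_{a_1})$ agree, and both conclusions hold.

**Step 4: the policies cross.** From now on, suppose the policies differ. Let $w_0$ be $w$ at $(\alpha_0,\beta_0)$. It is nonzero and has $P_0$-mean zero, so it takes each sign on a set of positive measure.

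Put $P^t=(1+tw_0)P_0$. Since $\langle w_0,P^t\rangle$ has the sign of $t$, the values $\beta(P^t,\alpha_0)$ fall on both sides of $\beta_0$. Thus $\beta_0$ is interior. For $(\alpha,\beta)$ near $(\alpha_0,\beta_0)$, the slice contains $P^t$ with
$$t=-\langle w,P_0\rangle/\langle ww_0,P_0\rangle.$$
So the slice is nonempty and $d(\alpha,\beta)$ is continuous.

Choose a rectangle $[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]$ around $(\alpha_0,\beta_0)$ so small that
$$Z_+=\{g_{\alpha_-}>g'_{\beta_+}\},\qquad Z_-=\{g_{\alpha_+}<g'_{\beta_-}\}$$
have positive measure. Integrating (4) over $Z_+$ shows that $c_\xi(\alpha,\beta)$ is continuous. Passing through a countable dense set of $(\xi,\alpha,\beta)$, we find one null set outside which (4) always holds. Discard it and choose $z_\pm\in Z_\pm$.

Evaluating (4) at $z_+$ shows that $c_\xi$ is the Fourier transform of a signed measure $C(\alpha,\beta)$ of mass one. Therefore
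$$M_\alpha(z)-S_{d(\alpha,\beta)}M'_\beta(z)=u_z(\alpha,\beta)\,C(\alpha,\beta). \tag{5}$$

Write $u_\pm=u_{z_\pm}$, so that $u_+>0>u_-$ on the rectangle. The ratio $u_+/|u_-|$ strictly increases in $\alpha$ and strictly decreases in $\beta$. This gives a fact we use repeatedly.

$(\ast)$ *Two vectors $(u_+,u_-)$ whose arguments differ in exactly one of $\alpha,\beta$ are linearly independent.*

**Step 5: the shift separates.** Eliminating $C$ from (5) gives
$$|u_-|M_\alpha(z_+)+u_+M_\alpha(z_-)=S_{d(\alpha,\beta)}\big(|u_-|M'_\beta(z_+)+u_+M'_\beta(z_-)\big). \tag{6}$$
Fix three distinct values of $\beta$. By $(\ast)$, for each $\alpha$ the three left sides satisfy a linear relation with no zero coefficient. The measures in parentheses on the right are nonzero and lie in a finite-dimensional space that does not depend on $\alpha$.

By Lemma 1 and continuity, the differences between the three shifts are constant in $\alpha$. Hence $d(\alpha,\beta)=d_1(\alpha)+d_2(\beta)$ with $d_1,d_2$ continuous. Replace $M_\alpha$ by $S_{-d_1(\alpha)}M_\alpha$ and $M'_\beta$ by $S_{d_2(\beta)}M'_\beta$, and translate $C$ accordingly. Regarding $u$ as a function of $z$, we obtain
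$$M_\alpha-M'_\beta=u(\alpha,\beta)\otimes C(\alpha,\beta). \tag{7}$$

**Step 6: the flat case.** Suppose that $C(\alpha_0,\beta)=C_0$ for all $\beta$. By (7), $D=M'_\beta-g'_\beta\otimes C_0$ does not depend on $\beta$. For every $\alpha$,
$$M_\alpha-g_\alpha\otimes C_0-D=u(\alpha,\beta)\otimes\big(C(\alpha,\beta)-C_0\big).$$
The left side does not depend on $\beta$, so $(\ast)$ forces both sides to vanish. The first structure is flat.

**Step 7: the conic case.** Otherwise there are $\beta_1,\beta_2$ for which the measures $C_j(\alpha)=C(\alpha,\beta_j)$ differ at $\alpha_0$. Restrict $\alpha$ to a neighborhood on which they still differ. Both have mass one, so they are linearly independent. By (7),
$$u(\alpha,\beta_1)\otimes C_1(\alpha)-u(\alpha,\beta_2)\otimes C_2(\alpha)=M'_{\beta_2}-M'_{\beta_1}.$$
This is a tensor of rank two that does not depend on $\alpha$. Hence neither do the planes
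$$E=\operatorname{span}\{u(\alpha,\beta_1),u(\alpha,\beta_2)\},\qquad F=\operatorname{span}\{C_1(\alpha),C_2(\alpha)\}.$$
In particular, $W_\alpha=M_\alpha-M'_{\beta_1}$ lies in the four-dimensional space $E\otimes F$.

Choose a bounded $\varphi$ whose integrals against $C_1(\alpha_0)$ and $C_2(\alpha_0)$ differ. For a signed kernel $D$, let $[D]$ be the $2\times2$ matrix with rows $\big(\langle1,D(z_\pm)\rangle,\langle\varphi,D(z_\pm)\rangle\big)$. By $(\ast)$, this map is an isomorphism on $E\otimes F$.

Put $V_\beta=[M'_\beta-M'_{\beta_1}]$. Then $V_{\beta_2}$ is invertible, and (7) gives
$$\det[W_\alpha]=0,\qquad\det\big([W_\alpha]-V_\beta\big)=0. \tag{8}$$
The matrices $V_\beta$ are distinct, because $g'_\beta$ is strictly increasing. They cannot all be multiples of $V_{\beta_2}$, since $\det([W_\alpha]-sV_{\beta_2})$ has at most two roots $s$. So two of them are linearly independent.

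The determinant is a nondegenerate quadratic form. Subtracting the equations in (8) therefore gives two independent affine equations for $[W_\alpha]$. Thus $W_\alpha$ lies in an affine plane, and within that plane on the set $\det=0$.

Suppose this set is not a nondegenerate conic. The curve has infinitely many points, so two of them, $W_\alpha$ and $W_{\tilde\alpha}$, lie on a line of singular matrices. Their difference is then singular. For $j=1,2$ this difference is
$$M_\alpha-M_{\tilde\alpha}=u(\alpha,\beta_j)\otimes C_j(\alpha)-u(\tilde\alpha,\beta_j)\otimes C_j(\tilde\alpha).$$
By $(\ast)$ and equality of masses, singularity forces $C_j(\alpha)=C_j(\tilde\alpha)$. So the difference equals $(g_\alpha-g_{\tilde\alpha})\otimes C_j(\alpha)$ for both $j$. This gives $C_1(\alpha)=C_2(\alpha)$, a contradiction.

Finally, $[\cdot]$ is injective on $E\otimes F$ for every choice of $z_\pm\in Z_\pm$. The two directions of the plane thus remain independent after any null set is removed. The first structure is conic, and part (a) follows.

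**Step 8: part (b).** We again need only treat crossing policies. If neither kernel depends on leniency, Lemma 1 applied to (6) shows that $d(\alpha,\beta)$ is constant. Absorb it into $K'$.

For a bounded $\varphi$, let $\mu_z$, $\mu'_z$ and $c(\alpha,\beta)$ be its integrals against $K(z)$, $K'(z)$ and $C(\alpha,\beta)$. For $z=z_\pm$, equation (5) reads
$$c(\alpha,\beta)=\mu_z+(\mu_z-\mu'_z)\,G\big(g_\alpha(z),g'_\beta(z)\big),\qquad G(s,t)=\frac t{s-t}.$$
Since $\partial_sG<0$, varying $\alpha$ shows that $\mu_z-\mu'_z$ has the same sign at $z_+$ and $z_-$. Since $\partial_s\partial_tG=-(s+t)/(s-t)^3$, the mixed difference of $c$ over the rectangle shows that it has opposite signs there. So both values are zero, and $c$ is constant.

Now (5) gives $g_\alpha(z)(\mu_z-c)=g'_\beta(z)(\mu'_z-c)$ throughout the rectangle. Strict monotonicity forces $\mu_z=\mu'_z=c$ for all $z$. Thus in both structures $Y_{a_1}$ is independent of $(Z,T)$, and its law is the observed in-home law. ∎

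### A.2 Theorem 2

The set $\Theta$ is compact. The slope bounds make $\alpha_\theta(Q)$, $A_\theta(Q)$ and $\nu_\theta(Q)$ Lipschitz in $(\theta,Q)$. We first show that, for all $\theta'\in\Theta$,
$$\int_{U_0}(\nu_{\theta'}-\nu_\theta)^2\ \lesssim\ \int_U(A_{\theta'}-A_\theta)^2. \tag{9}$$
Write $\alpha(Q)=\alpha_\theta(Q)$ and $\beta(Q)=\alpha_{\theta'}(Q)$, and put
$$\gamma(\theta')=\max_{Q\in\bar U}\|g'_{\beta(Q)}-g_{\alpha(Q)}\|.$$

**Distant alternatives.** A structure with one location for each $Q\in U$ is diverse at each of its leniencies. By Section 5.1, the derivative condition excludes flatness. So if $A_{\theta'}=A_\theta$ on $U$, Theorem 1 gives $\gamma(\theta')=0$.

By compactness, the right side of (9) is bounded below on $\{\gamma\ge\gamma_0\}$, for each $\gamma_0>0$. The left side is bounded, so (9) holds on that set.

**Close alternatives.** Let $\gamma(\theta')<\gamma_0$, and fix $Q_0\in U_0$. Put $\alpha_0=\alpha(Q_0)$, $\beta=\beta(Q_0)$, and
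$$e=g'_\beta-g_{\alpha_0},\qquad f=m'_\beta-m_{\alpha_0}.$$
Then $\langle e,Q_0\rangle=0$. On $H_\beta=\{Q\in U:\langle h'_\beta,Q\rangle=1\}$ we have $\langle g_{\alpha(Q)}-g_{\alpha_0},Q\rangle=\langle e,Q\rangle$, so $|\alpha(Q)-\alpha_0|\lesssim\|e\|$. Expanding $g$ and $m$ at $\alpha_0$ gives, uniformly,
$$\langle\dot g,Q\rangle\,(A_\theta-A_{\theta'})(Q)=\langle e,Q\rangle\langle\dot m,Q\rangle-\langle f,Q\rangle\langle\dot g,Q\rangle+o(\|e\|).$$

Suppose the quadratic form on the right vanishes identically. The linear form $\langle\dot g,\cdot\rangle$ does not divide $\langle\dot m,\cdot\rangle$, so $e$ is a multiple of $\dot g$. Since $\langle e,Q_0\rangle=0<\langle\dot g,Q_0\rangle$, we get $e=0$ and then $f=0$. By compactness, the form therefore has norm $\gtrsim\|e\|+\|f\|$, uniformly in $Q_0$.

The set $H_\beta$ contains a $(k-1)$-dimensional disc of fixed radius, in a hyperplane bounded away from the origin. The $L^2$ norm on such a disc controls the norm of a homogeneous quadratic form. For $\gamma_0$ small enough, it follows that
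$$(\nu_{\theta'}-\nu_\theta)(Q_0)^2\lesssim\|e\|^2+\|f\|^2\lesssim\int_{H_{\beta(Q_0)}}(A_{\theta'}-A_\theta)^2.$$

The gradient of $\beta(Q)$ is bounded above. It is also bounded below almost everywhere, because $\langle h'_{\beta(tQ)},Q\rangle=1/t$ and $h'$ is Lipschitz. The sets $H_\beta$ have bounded area. Integrating over $Q_0$ with the coarea formula proves (9).

**Sampling error.** The net consists of Lipschitz functions of one variable, so the logarithm of its size is $O(L^{1/3})$. Let $\mathbb P_L$ denote the average over the true profiles, and put
$$\xi_l=|\hat A_l-A_\theta(Q_l)|+\|\hat Q_l-Q_l\|.$$
Then $\mathbb E\xi_l^2\lesssim1/n$. Comparing $\hat\theta$ with the net point nearest $\theta$, the triangle inequality gives
$$\mathbb P_L(A_{\hat\theta}-A_\theta)^2\lesssim L^{-2/3}+L^{-1}\sum_l\xi_l^2.$$

For a function $F$ with values in $[0,1]$, we have $\mathbb Ee^{-F}\le e^{-\mathbb EF/2}$. Hence $\mathbb E\exp\{L(\frac12\mathbb EF-\mathbb P_LF)\}\le1$. Apply this to $F=(A_{\theta'}-A_\theta)^2$ for each net point. Jensen's inequality gives
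$$\mathbb E\max_F\big(\tfrac12\mathbb EF-\mathbb P_LF\big)\lesssim L^{-2/3}.$$
Since the density is bounded below, $\mathbb E\int_U(A_{\hat\theta}-A_\theta)^2\lesssim 1/n+L^{-2/3}$. Now apply (9). Replacing $Q$ by $\hat Q$ in the prediction adds $O(1/n)$. ∎

### A.3 Theorem 3

**Lemma 2.** *Let $\vartheta,\vartheta'$ satisfy (2), and let $\eta=\max_{2\le j\le4}\sup_q|\kappa_j^\vartheta(q)-\kappa_j^{\vartheta'}(q)|$. Then $\sup_q|b(q)-b'(q)|\le C(k,B)\,\eta^{1/3}$.*

*Proof.* Fix two values of $Z$, labelled $1$ and $2$, and restrict $q$ to them. Put
$$\Delta=\mu(2)-\mu(1),\qquad 1+e=\frac{g'(2)g(1)}{g'(1)g(2)},\qquad\tilde\Delta=(1+e)\Delta'.$$
If value $2$ has in-home share $t$ under $\vartheta$, it has share $(1+e)t/(1+et)$ under $\vartheta'$.

Let $\Phi_z(s)$ be the formal moment series of $K(z)$, modulo $s^5$. Put $a=\Phi_2/\Phi_1-1$ and $\tilde a=(1+e)(\Phi'_2/\Phi'_1-1)$. Up to a term free of $t$, the two centered cumulant series differ by
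$$\log(1+ta)-st\Delta-\log\big(1+t(e+\tilde a)\big)+\log(1+te)+\frac{st\tilde\Delta}{1+te}.$$

Each coefficient in $s$ of the full difference is $O(\eta)$ on $0\le t\le1$. Each is a polynomial of degree at most eight divided by $(1+et)^4$, and $1+et$ is bounded above and below. So its first three derivatives at $t=0$ are $O(\eta)$.

Write $\approx$ for equality up to a series with coefficients $O(\eta)$, and put $\sigma=s(\Delta-\tilde\Delta)$. The coefficients of $t$, $t^2$ and $t^3$ give
$$a-\tilde a\approx\sigma,\qquad a^2-\tilde a^2\approx2e(\tilde a-s\tilde\Delta),\qquad a^3-\tilde a^3-3e\tilde a^2\approx3e^2(\tilde a-s\tilde\Delta).$$
Let $y=a+\tilde a$ and $\tau=s(\Delta+\tilde\Delta)$. The first two relations give
$$J:=(e-\sigma)y-e\tau\approx0.$$
The last two give $a^3-\tilde a^3\approx\frac32e(a^2+\tilde a^2)$. Substituting $a\approx(y+\sigma)/2$ and $\tilde a\approx(y-\sigma)/2$, and using $J\approx0$, we get
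$$G:=\sigma^3-3e\sigma^2-3e\tau y\approx0.$$

We can now eliminate $y$ exactly:
$$(e-\sigma)G+3e\tau J=-\sigma^4+4e\sigma^3-3e^2(\sigma^2+\tau^2).$$
With $d=|\Delta-\tilde\Delta|$, every coefficient on the left is $O(\eta(|e|+d))$. The coefficients of $s^4$ and $s^3$ then give $d^3(d+|e|)\lesssim\eta(d+|e|)$. Hence $d\lesssim\eta^{1/3}$.

Since $y=\tau+O(s^2)$, the coefficient of $s^2$ in $G$ gives $|e|(\Delta^2+\tilde\Delta^2)\lesssim\eta$. As $e$, $1/(1+e)$ and $\eta$ are bounded, for every pair of values of $Z$ we obtain
$$|e\Delta|\lesssim\eta^{1/2},\qquad|\Delta-\Delta'|\le d+|e\Delta'|\lesssim\eta^{1/3}.$$

For general $q$, let $v,v'$ be the in-home laws of $Z$. Then
$$b(q)-b'(q)=\langle\mu-\mu',\,q-v'\rangle+\langle\mu,\,v'-v\rangle.$$
The first term is at most $\max|\Delta-\Delta'|$ in absolute value. The second equals $\sum_{i<j}e_{ij}\Delta_{ij}\,v(j)v'(i)$, where subscripts indicate the pair. Both are $O(\eta^{1/3})$. ∎

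**Upper bound.** The $\hat\kappa_j$ are invariant under translation and have bounded second moments by (2). Independence within blocks gives
$$\Psi_{j,\mathbf z}(\vartheta'):=\mathbb E\hat\Psi_{j,\mathbf z}(\vartheta')=\frac1N\sum_i\langle g',q^{(i)}\rangle^4\,(\kappa_j^\vartheta-\kappa_j^{\vartheta'})(q^{(i)})\prod_{r=1}^8q^{(i)}(z_r).$$
Each $\hat\Psi_{j,\mathbf z}(\vartheta')$ is a combination, with bounded coefficients, of finitely many averages that do not involve $\vartheta'$. So $\mathbb E\sup_{\vartheta'}\|\hat\Psi-\Psi\|_\infty^2\lesssim1/N$. Since $\Psi(\vartheta)=0$, the minimizer satisfies $\mathbb E\|\Psi(\hat\vartheta)\|_\infty^2\lesssim1/N$.

The function
$$p_j(q)=\langle g,q\rangle^4\langle g',q\rangle^4(\kappa_j^\vartheta-\kappa_j^{\vartheta'})(q)$$
is a homogeneous polynomial of degree eight. Sum $\Psi_{j,\mathbf z}(\vartheta')$ against its coefficients and use the design condition:
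$$\lambda\sup_q p_j^2\ \lesssim\ \frac1N\sum_i\frac{p_j(q^{(i)})^2}{\langle g,q^{(i)}\rangle^4}\ \lesssim\ \|\Psi(\vartheta')\|_\infty\,\sup_q|p_j|.$$
Thus $\eta\lesssim\|\Psi(\vartheta')\|_\infty/\lambda$. Taking $\vartheta'=\hat\vartheta$ gives $\mathbb E\eta^2\lesssim1/N$. Lemma 2 and Jensen's inequality prove (a).

**Lower bound.** Take $g=(2,1,\dots,1)$, and choose leniencies and case mixes that produce the given profiles. For $0<\varepsilon\le1$, let $K^\pm(z)$ be the law of $(\pm\varepsilon\,\mathbb I\{z=1\}+\xi)/3$, with $\xi$ standard normal. Both models satisfy (2). Choose the offsets so that every in-home mean is zero, and give the removed cases the same observed law in both.

An in-home outcome multiplied by three is distributed as $\pm V+\xi$, where $\mathbb EV=0$ and $|V|\le\varepsilon$. Let $f_\pm$ be its density and $\phi$ the standard normal density. Jensen's inequality gives $f_-\ge e^{-\varepsilon^2/2}\phi$. The Hermite expansion of $f_\pm/\phi$ then yields
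$$\chi^2(f_+,f_-)\le e^{\varepsilon^2/2}\sum_{j\ge3}\frac{\big(\mathbb EV^j-\mathbb E(-V)^j\big)^2}{j!}\lesssim\varepsilon^6.$$
With $\varepsilon=c_0n^{-1/6}$ and $c_0$ a small absolute constant, the laws of the two samples are within $\frac12$ in total variation. However,
$$|b^+(q_l)-b^-(q_l)|=\frac{2\varepsilon}3\cdot\frac{q_l(1)(1-q_l(1))}{1+q_l(1)},$$
and $|\nu_l^+-\nu_l^-|$ is $|Q_l|$ times this quantity. Le Cam's two-point bound proves (b). ∎
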